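# The Complete Expressiveness Hierarchy of Subgraph Weisfeiler-Lehman Tests of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Feng, Du, He and Wang (2023) showed that Subgraph Weisfeiler-Lehman tests (SWL) on vertex pairs form exactly six expressiveness classes. They asked for the corresponding hierarchy on $k$-tuples, and we determine it for every $k$. Our central result is an explicit combinatorial criterion that is necessary and sufficient for one test to be at least as powerful as another. The two tests may have different orders, any combination of local, global, copy and permutation aggregations, and any nested pooling. When coordinates are pooled one at a time, the tests of order $k$ form exactly
$$3^k+(k-4)2^{k-1}+1$$
classes, that is, $6,24,82,260,\dots$ for $k=2,3,4,5,\dots$. We also confirm the conjecture that $k$ local aggregations attain the maximal power at order $k$, and we show that one local aggregation and one cyclic shift suffice. All separations come from a single construction.

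## 1. Introduction

A node-based subgraph GNN stores a feature for every pair of vertices and updates it by local, global and single-point aggregations. Zhang et al. (2023) abstracted these networks into SWL tests and classified them into six classes: $\mathsf{SWL(VS)}$, $\mathsf{SWL(SV)}$, $\mathsf{PSWL(VS)}$, $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$ and $\mathsf{SSWL}$.

Their first open direction concerns features indexed by $k$-tuples. It asks for the number of classes, the inclusions between them, and the smallest design of maximal power. Later work compared particular higher-order families (Zhou et al., 2023; Zhang et al., 2024; Raßmann et al., 2024). To our knowledge, the design space with cross-graph aggregations has not been classified for any $k\ge3$. This paper answers the three questions for all $k$.

**A complete hierarchy.** Every test has a canonical form in which each coordinate is a *slider*, a *marker* or *fixed* (Proposition 3.2). One test is bounded by another exactly when a certain map between their coordinates exists (Theorem 3.4). This condition does not mention graphs. At order two it recovers the six classes and all relations among them.

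**Size and shape of the hierarchy.** The criterion gives the exact class count stated in the abstract (Corollary 3.6). The hierarchy at order $k$ contains $\Omega(3^k/k)$ pairwise incomparable classes. It has a single top class, which two aggregations already reach (Corollary 3.7).

**Technical contributions.** The order-two separations were proved with individually designed graphs, an approach that cannot cover exponentially many classes. We build a base graph by unfolding the moves of one test into a wide tree. We then show that any opening play of the other test on this graph either spells out a simulation or loses.

## 2. Higher-Order Subgraph Weisfeiler-Lehman Tests

**Notations.** As in Zhang et al. (2023), input graphs are finite, simple, undirected and connected. We write $\mathcal V_G$ for the vertex set, $\mathcal N_G(w)$ for the neighbors of $w$, and $\{\!\{\ \}\!\}$ for multisets. For a tuple $u$, let $u[i\leftarrow w]$ be $u$ with its $i$-th entry replaced by $w$. Throughout, $k\ge2$.

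**Definition 2.1.** A *test of order $k$* colors the tuples $u\in\mathcal V_G^k$. The initial color is the node marking $\{(i,j):u_i=u_j\}$. Each iteration applies a perfect hash to the current color $\chi(u)$ and to a fixed selection of the following aggregations:

- Local, $\mathsf{agg}^{\mathsf L}_i$: $\{\!\{\chi(u[i\leftarrow w]):w\in\mathcal N_G(u_i)\}\!\}$.
- Global, $\mathsf{agg}^{\mathsf G}_i$: $\{\!\{\chi(u[i\leftarrow w]):w\in\mathcal V_G\}\!\}$.
- Single-point: the *copy* $i\leftarrow j$, which reads $\chi(u[i\leftarrow u_j])$ for $i\ne j$, or a *permutation* $\sigma$ of $[k]$, which reads $\chi(u\circ\sigma)$.

The selection must contain a local aggregation, since otherwise the test never sees an edge.

**Pooling.** The test also specifies an ordered partition $(I_1,\dots,I_a)$ of $[k]$ into nonempty *blocks*. Starting from the stable coloring $\chi_G$, it takes the multiset over all values of the coordinates in $I_a$, then over those in $I_{a-1}$, and so on. The result is the representation $c(G)$. The pooling is *sequential* if all blocks are singletons. In that case we number the coordinates so that $I_b=\{b\}$.

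For $k=2$, counting $\chi(u)$ itself, these are exactly the eight operations of Zhang et al. (2023). The two sequential poolings are their $\mathsf{VS}$ and $\mathsf{SV}$.

A test *distinguishes* $G$ and $H$ if $c(G)\ne c(H)$. We write $\mathsf A\preceq\mathsf A'$ if $\mathsf A'$ distinguishes every pair that $\mathsf A$ distinguishes. We write $\mathsf A\simeq\mathsf A'$ if this holds in both directions.

## 3. Expressiveness and Hierarchy

### 3.1. The canonical form

**Definition 3.1.** Given a test $\mathsf A$, close its local, global and copy aggregations under renaming of coordinates by the group generated by its permutations. With respect to the closed selection, define:

- $S$, the set of $i$ for which $\mathsf{agg}^{\mathsf L}_i$ is present;
- $J$, the set of $i$ for which $\mathsf{agg}^{\mathsf L}_i$ or $\mathsf{agg}^{\mathsf G}_i$ is present;
- $W$, the smallest superset of $J$ that contains $i$ whenever a copy $i\leftarrow j$ with $j\in W$ is present.

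Coordinates in $W$ are *mobile*. Those in $S$ are *sliders*, those in $M=W\setminus S$ are *markers*, and those in $F=[k]\setminus W$ are *fixed*. Let $g=1$ if $J\neq S$, and $g=0$ otherwise. Put
$$\ell=|S|,\qquad m=|W|,\qquad r=2\ell-1+g.$$

The *canonical form* $\hat{\mathsf A}$ has the pooling of $\mathsf A$ and the following aggregations: local ones at all sliders; global ones at all sliders, and at all markers if $g=1$; and every copy $i\leftarrow j$ with $i\in W$.

**Proposition 3.2.** $\mathsf A\simeq\hat{\mathsf A}$.

Thus the pattern of copies matters only through reachability, and a global aggregation at one marker serves all markers. Every partition $[k]=S\cup M\cup F$ with $S\ne\emptyset$ occurs with $g=0$. It also occurs with $g=1$ if $M\neq\emptyset$.

### 3.2. Comparing two tests

Let $\mathsf A$ and $\mathsf A'$ be tests. Primed symbols always refer to $\mathsf A'$.

**Definition 3.3.** A *schedule* is a map $y:[k']\to[k]$ such that, whenever $t\in I'_j$ and $y(t)\in I_b$,
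$$I_1\cup\dots\cup I_{b-1}\subseteq y(I'_1\cup\dots\cup I'_{j-1}).$$
Put $P=y(F')$ and $\lambda=k-|P\cap F|$. The schedule is *good* if $m'>\lambda$. It is also good if $m'=\lambda$, $r'\ge r$, and at least one of the following holds:

- **(a)** $P\not\subseteq F$;
- **(b)** there is $i\in I_a\setminus P$ such that $i\in S$ or $r'\ge2\ell$;
- **(c)** $y$ is surjective and $S\subseteq y(S')$.

**Theorem 3.4 (main theorem).** For tests of arbitrary orders and poolings, $\mathsf A\preceq\mathsf A'$ if and only if a good schedule exists.

Informally, coordinate $t$ of $\mathsf A'$ initially stores coordinate $y(t)$ of $\mathsf A$. The mobile coordinates of $\mathsf A'$ must then keep track of $\lambda$ vertices. If there are exactly $\lambda$ of them, the sliders must first reach the right vertices. Conditions (a)–(c) are the three ways to achieve this.

### 3.3. The hierarchy at a given order

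A good schedule satisfies $k'\ge m'+|P\cap F|\ge k$. Hence tests of different orders are never equivalent. At equal order the criterion simplifies.

**Corollary 3.5.** Let $\mathsf A,\mathsf A'$ have order $k$ and sequential pooling. Then $\mathsf A\preceq\mathsf A'$ if and only if $r\le r'$ and one of the following holds:

1. $S\subseteq S'$ and $F'\subseteq F$.
2. Some schedule maps $F'$ injectively into $F\setminus\{k\}$, and either $k\in S$ or $r'\ge2\ell$.

Call a test with sequential pooling *flexible* if $k\in S$, or if $k\in M$ and $g=1$.

**Corollary 3.6.** Two distinct canonical forms of order $k$ with sequential pooling are equivalent if and only if both are flexible, $F=F'$ and $r=r'$. The tests of order $k$ with sequential pooling therefore form exactly $3^k+(k-4)2^{k-1}+1$ classes.

At order two, the classes are as follows.

| Coordinate 1 | Coordinate 2 | $g$ | Class |
|---|---|---|---|
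| fixed | slider | 0 | $\mathsf{SWL(VS)}$ |
| slider | fixed | 0 | $\mathsf{SWL(SV)}$ |
| marker | slider | 0 | $\mathsf{PSWL(VS)}$ |
| slider | marker | 0 | $\mathsf{PSWL(SV)}$ |
| marker / slider | slider / marker | 1 | $\mathsf{GSWL}$ |
| slider | slider | 0 | $\mathsf{SSWL}$ |

By Corollary 3.5, canonical forms with $k\in F$, $g=0$ and prescribed $|S|$ and $|M|$ are pairwise incomparable. Taking both sizes near $k/3$ gives an antichain of size $\Omega(3^k/k)$.

The top class absorbs a much larger family of operations. A *composite aggregation* is the multiset of $\chi(w_1,\dots,w_k)$ over all tuples satisfying one prescribed rule for each $j$. The rule either leaves $w_j$ free, or requires $w_j$ to equal a specified vertex among $u_1,\dots,u_k,w_1,\dots,w_{j-1}$, or requires it to be a neighbor of such a vertex.

**Corollary 3.7.** A test of order $k$ is at least as powerful as all tests of order $k$ if and only if $S=[k]$. Adding composite aggregations to such a test does not increase its power.

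Without permutations, all $k$ local aggregations are therefore necessary and sufficient. With permutations, $\mathsf{agg}^{\mathsf L}_1$ and one $k$-cycle suffice, while a single aggregation does not.

## 4. Pebbling Game

We use a bijective game in the style of Hella (1996). Fix graphs $G$ and $H$. A *position* is a tuple $p$ of $k$ pairs $p_i=(u_i,v_i)\in\mathcal V_G\times\mathcal V_H$. It is *consistent* if $u_i=u_j\iff v_i=v_j$ for all $i,j$.

A set $Z$ of consistent positions is *$\mathsf A$-closed* if the following hold for every $p\in Z$ and every aggregation of $\mathsf A$:

- For $\mathsf{agg}^{\mathsf L}_i$, some bijection $h:\mathcal N_G(u_i)\to\mathcal N_H(v_i)$ satisfies $p[i\leftarrow(w,h(w))]\in Z$ for all $w$.
- For $\mathsf{agg}^{\mathsf G}_i$, the same holds with a bijection $h:\mathcal V_G\to\mathcal V_H$.
- For a copy or a permutation, $p[i\leftarrow p_j]\in Z$ or $p\circ\sigma\in Z$, respectively.

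A position is *$\mathsf A$-safe* if it belongs to an $\mathsf A$-closed set.

In the *opening*, the blocks $I_1,\dots,I_a$ are placed in order. To place a block $I$, Duplicator chooses a bijection $\mathcal V_G^I\to\mathcal V_H^I$ and Spoiler chooses an argument. This determines $p_i$ for $i\in I$. Duplicator *wins* if she can force the final position to be safe.

**Fact 4.1.** A position is safe if and only if $\chi_G(u)=\chi_H(v)$. Duplicator wins if and only if $c(G)=c(H)$.

*Proof.* Two multisets are equal exactly when a bijection matches equal elements. By induction on the iteration, positions in a closed set have equal colors. Conversely, the positions with equal stable colors form a closed set. Applying the observation about multisets once per block gives the second claim. ∎

Duplicator may split a block into parts and answer them consecutively, because the resulting bijections combine into one for the whole block. In Appendix B we use this freedom to transfer her strategies.

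**Theorem 4.2.** If a good schedule exists, then $\mathsf A\preceq\mathsf A'$.

## 5. Strict Separation Results

The converse holds in a stronger form, in which one pair of graphs defeats all competitors of a given order.

**Theorem 5.1.** For every test $\mathsf A$ and every $k'\ge2$, there are connected graphs $G,H$ such that:

- $\mathsf A$ distinguishes $G$ and $H$;
- every test $\mathsf A'$ of order $k'$ that distinguishes them admits a good schedule.

Theorems 4.2 and 5.1 together prove Theorem 3.4. The graphs in Theorem 5.1 are Fürer graphs over a base graph $X$, and the proof in Appendix C treats the coordinates of $\mathsf A'$ as cops chasing a robber on $X$. During the opening, the robber retreats only when forced, so the cops' placement defines a schedule. If that schedule is not good, she escapes forever.

## 6. Discussions with Prior Works

**The open problems of Zhang et al. (2023).** Corollary 3.6, Theorem 3.4 and Corollary 3.7 answer their three questions. They also conjectured that $k$ local aggregations are maximal and match $\mathsf{ReIGN}(k)$, an extension of the model of Frasca et al. (2022) that they did not define formally. For $k=2$, composite aggregations include every $\mathsf{ReIGN}(2)$ operation that they list. Reading $\mathsf{ReIGN}(k)$ as the test with all composite aggregations, Corollary 3.7 proves the conjecture.

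**Higher-order hierarchies.** The $\delta$-$k$-LWL of Morris et al. (2020) is the case $S=[k]$. The ordered subgraph networks of Qian et al. (2022) have one slider and no markers. Zhang et al. (2024) compared subgraph, local and folklore GNNs across orders through homomorphism counts. Zhou et al. (2023) studied $k$-WL on graphs with $l$ labels and left interaction between the labeled graphs for future work. Our theorem covers every intermediate design in Definition 2.1, with every pooling.

**Games and logics.** Raßmann et al. (2024) determined the inclusions in a two-parameter family of counting logics in which some variables cannot be requantified. Such variables can be assigned at any time, whereas our fixed coordinates are assigned during pooling. Zhou and Zhang (2024) described the homomorphism counting power of folklore-type tests by cops-and-robber games, and they already allowed pooling by blocks. Their framework excludes sparse $k$-WL.

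**Borrowed tools.** The parity construction is due to Cai et al. (1992) and Fürer (2001). We use the variant with one odd vertex, as in Roberson (2022). Turning a robber strategy (Seymour and Thomas, 1993) into a Duplicator strategy goes back to Dawar and Richerby (2007), and Raßmann et al. use cops that can be placed only once. Lemma A.1 extends order-two lemmas of Zhang et al. (2023). Lemma B.1 is a variant of Howie's (1966) factorization of singular maps into idempotents.

## 7. Conclusion

We have classified SWL tests of every order by an explicit criterion, counted the classes under sequential pooling, and identified the smallest maximal designs.

**Open directions.** For $k\ge3$, one could also allow single-point operations that overwrite several coordinates at once without being permutations. Corollary 3.7 bounds such tests from above, but we do not classify them. Edge-based tests and localized folklore tests also lie outside our theorem.

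# Appendix

Appendix A establishes the canonical form. Appendices B and C prove the two directions of the main theorem, and Appendix D derives the corollaries.

## A. Proof of Proposition 3.2

**Lemma A.1.** For any test, the set of safe positions has the following properties.

1. If it is closed under $\mathsf{agg}^{\mathsf L}_i$, it is closed under $\mathsf{agg}^{\mathsf G}_i$.
2. If it is closed under $\mathsf{agg}^{\mathsf G}_i$, it is closed under every copy $i\leftarrow j$.
3. In a safe position, $u_i\mapsto v_i$ preserves degrees, adjacency and non-adjacency.

*Proof.* (1) Fix a safe position. Color $w\in\mathcal V_G$ by $\chi_G(u[i\leftarrow w])$, and color $H$ likewise. A vertex of color $c$ in either graph has a number $d(c,c')$ of neighbors of color $c'$ that depends only on $c$ and $c'$. Since $u_i$ and $v_i$ share a color and the graphs are connected, the same colors occur in both.

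Counting edges shows that the class sizes satisfy $n_G(c)d(c,c')=n_G(c')d(c',c)$, and similarly in $H$. By connectivity, $n_G(c)/n_H(c)$ does not depend on $c$. For $j\ne i$, node marking makes the color of $u_j$ occur exactly once in each graph. So the ratio is 1, and a color-preserving bijection exists.

(2) Consistency forces the bijection to send $u_j$ to $v_j$.

(3) Let $\mathsf{agg}^{\mathsf L}_s$ be present. Copy $p_i$ to coordinate $s$ if $s\neq i$. The local bijection then shows that $u_i$ and $v_i$ have equal degree. For $j\ne s$, consistency also gives $u_j\in\mathcal N_G(u_i)\iff v_j\in\mathcal N_H(v_i)$. Of any two distinct coordinates, one differs from $s$. ∎

We now show that $\mathsf A$ and $\hat{\mathsf A}$ have the same safe positions. This suffices by Fact 4.1.

**Step 1: removing permutations.** The $\mathsf A$-safe set is invariant under the group generated by the permutations of $\mathsf A$. It is therefore closed under all renamed aggregations. Conversely, consider the test that has the renamed aggregations and no permutations. The group permutes its aggregations, so its safe set is invariant under the group. The two safe sets thus coincide, and we may assume that $\mathsf A$ is this second test.

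By Lemma A.1, the $\mathsf A$-safe set is closed under global aggregations at, and all copies into, the coordinates of $J$.

**Step 2: $\hat{\mathsf A}$-safe implies $\mathsf A$-safe.** Let $Z$ consist of the positions $p$ that have an $\hat{\mathsf A}$-safe *witness* $p^*$, meaning that $p^*$ agrees with $p$ on $W$ and every $F$-entry of $p$ is an $F$-entry of $p^*$. These positions are consistent.

An aggregation of $\mathsf A$ that changes a mobile coordinate can be imitated on $p^*$. A copy $i\leftarrow j$ with $i\in F$ has $j\in F$, so the same witness still works. Hence $Z$ is $\mathsf A$-closed, and it contains all $\hat{\mathsf A}$-safe positions.

**Step 3: $\mathsf A$-safe implies $\hat{\mathsf A}$-safe.** We first prove a claim.

*Claim.* Let $p^*$ be $\mathsf A$-safe, $i_0\in W\setminus J$ and $j\in J$. Then some $\mathsf A$-safe position agrees with $p^*$ on $J\cup F$ and has the same multiset of entries on $W\setminus J$, except that $p^*_{i_0}$ is replaced by $p^*_j$.

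By the definition of $W$, there are copies $i_0\leftarrow i_1,\dots,i_{t-1}\leftarrow i_t,\ i_t\leftarrow e$ with distinct $i_0,\dots,i_t\in W\setminus J$ and $e\in J$. Applying them in this order proves the claim when $e=j$. Otherwise, write $\alpha=p^*_e$ and $\beta=p^*_j$, and continue with
$$e\leftarrow j,\quad j\leftarrow i_t,\quad i_t\leftarrow e,\quad e\leftarrow j,\quad j\leftarrow i_t.$$
The entries at $(i_t,e,j)$ evolve as
$$(\alpha,\alpha,\beta)\to(\alpha,\beta,\beta)\to(\alpha,\beta,\alpha)\to(\beta,\beta,\alpha)\to(\beta,\alpha,\alpha)\to(\beta,\alpha,\beta).$$
This proves the claim.

Now let $Z$ consist of the positions $p$ with an $\mathsf A$-safe witness $p^*$ such that $p^*$ agrees with $p$ on $S\cup F$ and every $M$-entry of $p$ is an $(M\cup F)$-entry of $p^*$. We check that $Z$ is $\hat{\mathsf A}$-closed.

Operations that change a slider are imitated on $p^*$. A copy into a marker from $M\cup F$ needs no new witness. It remains to treat an operation at a marker $i$ that is a copy from $j\in S$, or a global aggregation when $g=1$.

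The other $M$-entries of $p$ require at most $|M|-1$ marker coordinates of $p^*$. So some marker $i_0$ of $p^*$ is not needed.

- If $i_0\in J$, perform the operation at $i_0$.
- If $i_0\notin J$ and the operation is a copy, the claim gives the new witness.
- If $i_0\notin J$ and the operation is global, apply the claim with some $j\in J\cap M$. The entry at $j$ is now duplicated, so we can perform the global aggregation at $j$. ∎

From now on, all tests are in canonical form.

## B. Proof of Theorem 4.2

**Lemma B.1 (rearrangement).** Let $q$ be $\mathsf A'$-safe, and let $\Phi$ be its set of entries on $F'$. Let $Q$ be a set of entries of $q$ with $|Q\setminus\Phi|<m'$. Then every position that agrees with $q$ on $F'$ and has all its entries in $Q\cup\Phi$ is $\mathsf A'$-safe.

*Proof.* We reach the desired position by copies. Consider the elements of $Q\setminus\Phi$ that occur in it. Assign to each a mobile coordinate that currently holds it, and a destination at which the desired position holds it. Fewer than $m'$ coordinates are in use, so one is always spare.

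Move the elements to their destinations one at a time. If a destination is in use by another element, first copy that element to a spare coordinate. Destinations are distinct, so no element is displaced from its own destination. Finally, fill the other mobile coordinates by copying. ∎

Let $y$ be good, and suppose Duplicator wins for $\mathsf A'$ on $G,H$. We show that she wins for $\mathsf A$.

If we use condition (b) with a coordinate $i$, we first replace each value $i$ of $y$ by an element of $I_1\setminus\{i\}$. Such an element exists because $k\ge 2$ and $i\in I_a$. Since $i\in I_a\setminus P$, the result is a schedule with the same $P$, and its image omits $i$.

**Part 1: following the schedule.** Put $D_j=y(I'_1\cup\dots\cup I'_j)$ and $D_0=\emptyset$. Each nonempty difference $D_j\setminus D_{j-1}$ lies in the first block of $\mathsf A$ that is not contained in $D_{j-1}$. Duplicator may therefore place these differences in order, followed by the remaining coordinates one at a time in block order.

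While placing the differences, she ensures that $p\circ y$ follows her winning opening for $\mathsf A'$. This is possible because her bijection for $I'_j$ preserves all equalities among old and new coordinates, in both directions. It thus restricts to a bijection between the extensions that are constant on the fibers of $y$. These extensions correspond exactly to the assignments of $D_j\setminus D_{j-1}$.

After this stage, $q=p\circ y$ is $\mathsf A'$-safe, with fixed entries $\Phi=\{p_j:j\in P\}$. Below, all positions of $\mathsf A$ retain the pairs just placed on $P\cap F$.

Call a nonempty set $Q$ of pairs *covered* if it lies among the entries of an $\mathsf A'$-safe position that agrees with $q$ on $F'$. Its *cost* is $|Q\setminus\Phi|$. The entries of a position of $\mathsf A$ have cost at most $\lambda$. Using Lemma B.1 to free a slider, and then its global aggregation, we obtain:

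> $(*)$ If $Q$ is covered and has cost less than $m'$, there is a bijection $h:\mathcal V_G\to\mathcal V_H$ such that every $Q\cup\{(w,h(w))\}$ is covered.

By Lemma A.1(3), this $h$ maps $\mathcal N_G(u)$ onto $\mathcal N_H(v)$ for each $(u,v)\in Q$.

**Part 2: the case $m'>\lambda$.** By $(*)$, the positions whose entry set is covered form an $\mathsf A$-closed set. Again by $(*)$, Duplicator can finish the opening in this set.

**Part 3: the case $m'=\lambda$ and $r'\ge r$.** Here $\ell'\ge\ell$. Let $R=[k]\setminus(P\cap F)$, so that $|R|=m'$. Call $p$ *aligned* if there is a bijection $\pi:R\to W'$ with $\pi(S)\subseteq S'$ such that putting $p_j$ at $\pi(j)$, and keeping $q$ on $F'$, gives an $\mathsf A'$-safe position. Aligned positions are consistent. We claim:

> $(**)$ Let $i\in R$, and suppose that $\{p_j:j\ne i\}$ is covered. If $i\in S$ or $r'\ge2\ell$, there is a bijection $h:\mathcal V_G\to\mathcal V_H$ such that every $p[i\leftarrow(w,h(w))]$ is aligned.

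Indeed, $r'\ge2\ell$ implies $g'=1$ or $\ell'>\ell$. In each case we can choose $\pi$ with $\pi(S)\subseteq S'$ so that $\mathsf A'$ has a global aggregation at $\pi(i)$. The given set has cost at most $m'-1$. Arrange it according to $\pi$ by Lemma B.1, and apply that aggregation.

The aligned positions form an $\mathsf A$-closed set:

- Local aggregations transfer through $\pi$.
- After a copy, the entries have cost at most $m'-1$, so Lemma B.1 applies.
- Global aggregations follow from $(**)$, because one at a marker requires $g=1$, and then $r'\ge r=2\ell$.

It remains to end the opening in an aligned position.

Under (a), we have $|P|>|P\cap F|$, so the placed pairs always have cost at most $m'-1$. Duplicator finishes the opening by $(*)$. The result is aligned by Lemma B.1.

Under (b), she places all remaining coordinates except $i$ by $(*)$, with the cost staying at most $m'-1$. She places $i\in I_a$ last by $(**)$.

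Under (c), the opening is already complete. We may assume $P\subseteq F$, since otherwise (a) applies. Surjectivity then forces $y$ to map $W'$ bijectively onto $R$. The inverse of this bijection shows that $p$ is aligned. ∎

## C. Proof of Theorem 5.1

### C.1. The base graph and its Fürer graphs

Fix $s_0\in S$. We build $X$ along a rooted tree in which each node creates new vertices.

The *trunk* has levels $1,\dots,a$, with the root at level 1. A node at level $b$ creates a vertex $x_i$ for each $i\in I_b$, and has $k'+3$ children if $b<a$. For a node at level $a$, the vertices created on its root path form a $k$-tuple $x$. We call $x$ its *bag*, of generation 0.

A node with a bag $x$ of generation less than $k+k'+2$ has $k'+3$ children of each kind below. The child's bag $\tilde x$ belongs to the next generation and agrees with $x$ except as stated.

- **Shift.** For each $s\in S$, the vertex $\tilde x_s$ is new and is joined to $x_s$. A further new vertex, the *tip*, is joined to all entries of $\tilde x$.
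- **Handover at $i\in M$.** We set $\tilde x_i=x_{s_0}$, and $\tilde x_{s_0}$ is new.
- **Jump at $i\in M$**, only if $g=1$. The vertex $\tilde x_i$ is new.

Every bag is made a clique.

The *core* of a node consists of its new vertices other than a tip. Its *territory* consists of all vertices created by it and its descendants. We use three properties.

- Siblings have disjoint territories.
- Cores are cliques. If a node and its child are each a trunk node or a shift, then every core vertex of the parent has a neighbor in the core of the child.
- The territory of a shift is connected. Indeed, the $s_0$-entries of successive bags are equal or adjacent, and each new vertex equals or is adjacent to the $s_0$-entry of its bag.

Let $E(z)$ be the set of edges at $z$, and fix $z_0$ in the core of the root. The graph $G$ has a vertex $(z,U)$ for every $z\in\mathcal V_X$ and every $U\subseteq E(z)$ of even size. The graph $H$ is defined in the same way, except that $|U|$ is odd when $z=z_0$. In both graphs, $(z,U)$ and $(z',U')$ are adjacent when $zz'$ is an edge of $X$ that is not in $U\triangle U'$.

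We augment both graphs. Let $\Delta\ge1$ bound their degrees, and number the vertices of $X$ by $\nu(z)=1,2,\dots$. Attach $\nu(z)(\Delta+1)$ pendant vertices to each $(z,U)$, and then add a vertex $\omega$ adjacent to everything. Now $G$ and $H$ are connected. The degree of a vertex determines whether it has the form $(z,U)$ and, if so, determines $z$.

The *fiber* of $z$ consists of the vertices $(z,U)$ and their pendant vertices. We also regard $\{\omega\}$ as the fiber of an extra isolated vertex of $X$.

**Lemma C.1.** $\mathsf A$ distinguishes $G$ and $H$.

*Proof.* Suppose Duplicator wins, and fix her strategy. Working down the tree, Spoiler pebbles $((x_i,\emptyset))_{i\in[k]}$ for every bag $x$, each time starting from the position reached at the parent. He follows the trunk in the opening. He performs a shift by $\ell$ local moves, a handover by a copy and a global move, and a jump by a global move. From the bag of a shift, he also reaches the tip by a local move of $s_0$.

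When $(z,\emptyset)$ is pebbled at the node creating $z$, Duplicator's answer has the form $(z,U_z)$, because safe positions preserve degrees. Each edge $zz'$ of $X$ is either traversed by a local move or has both ends pebbled in one safe position. Hence $(z,U_z)$ and $(z',U_{z'})$ are adjacent.

Every edge thus lies in both or neither of the sets at its ends, so $\sum_z|U_z|$ is even. But exactly one summand is odd, a contradiction. ∎

### C.2. A simplified game on the base graph

The coordinates of $\mathsf A'$ act as cops on $X$, and a robber starts at $z_0$. In the opening, each block of cops in turn announces its vertices. The robber runs along a path of unoccupied vertices to an unannounced vertex, and then these cops land. Paths of length zero are allowed.

In each later round, one mobile cop announces a *target*.

- A slider may choose any target. It stays on its old vertex while the robber runs.
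- A marker is lifted before the robber runs. It may choose any target if $g'=1$, and only the vertex of another cop if $g'=0$.

The robber runs along unoccupied vertices to a vertex other than the target, and the cop lands. She wins if she can continue forever. Her *region* is her connected component in the graph of unoccupied vertices.

**Lemma C.2.** If the robber wins, then $\mathsf A'$ does not distinguish $G$ and $H$.

*Proof.* For a set $D$ of edges of $X$, let $\varphi_D(z,U)=(z,U\triangle(D\cap E(z)))$. Extend this map by carrying pendant vertices along and fixing $\omega$. Say that $D$ has *defect* $z$ if its set of odd-degree vertices is $\{z_0\}\triangle\{z\}$. In that case $\varphi_D$ is a fiber-preserving isomorphism from $G$ to $H$ once the fiber of $z$ is deleted from both.

Duplicator maintains that $v=\varphi_D(u)$ for some $D$ with defect $z$, where the robber at $z$ wins against cops on the base vertices of $u$. Initially $D=\emptyset$. Such positions are consistent.

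Consider a local or global aggregation at $i$. For each target $w$, let $D_w$ be the symmetric difference of $D$ with the robber's answering path. Its defect is her new vertex, which is not $w$. Moreover, $\varphi_{D_w}$ agrees with $\varphi_D$ on the fibers of all cops that were not lifted.

Define $h$ to be $\varphi_{D_w}$ on the fiber of $w$, for every $w$. This is a bijection, and it maintains the invariant. If $i$ is a slider, then $\varphi_{D_w}(u_i)=v_i$ for all $w$, so $h$ restricts to a bijection $\mathcal N_G(u_i)\to\mathcal N_H(v_i)$.

For a copy $i\leftarrow j$, use $D_w$ with $w$ the base vertex of $u_j$. For a block in the opening, use the same construction on products of fibers, with one robber path for each announced tuple. ∎

In the rest of this subsection the opening is over, so the fixed cops no longer move.

A *fort* is a set $K$ of entries of a bag $x$ that includes all $x_s$ with $s\in S$, together with two shift children of that bag. The new vertices of each child form a *cap*. We require that no fixed cop stands on $K$ or on a cap.

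For a cap with tip $\tau$, the *spokes* are the paths $\tau\,\tilde x_s\,x_s$ for $s\in S$, and the edges from $\tau$ to the other vertices of $K$. These $|K|$ paths meet only in $\tau$, and their second vertices form a clique.

The state is *open* for $K$ if the robber's region meets $K$. It is *locked* for $K$ if $|K|=m'$ and, for one of the caps:

- the tip lies in her region;
- each spoke carries exactly one cop;
- some $x_s$ with $s\in S$ carries a marker.

**Lemma C.3.** From a locked state, the robber can answer every move so that the state is locked or open.

*Proof.* We may assume that she is at $\tau$. If a marker is lifted, its spoke becomes empty. If the target is the end of that spoke in $K$, she stays, and the state is locked. Otherwise she runs to that end, and the state is open.

If a slider announces a target other than $\tau$, she stays. The state remains locked if the slider lands on its own spoke. Otherwise that spoke becomes empty, and the state is open.

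If a slider announces $\tau$, she runs to $\tilde x_s$, where $x_s$ carries a marker. This vertex is unoccupied. After the landing, the slider's old spoke is empty apart from $\tau$, and its second vertex is adjacent to $\tilde x_s$. The state is open. ∎

**Lemma C.4.** The robber wins in each of the following situations.

1. Her region meets a clique that has at least $m'+2$ vertices and no fixed cop.
2. $\ell'<\ell$, and the state is open for a fort of size at least $m'$.
3. $\ell'=\ell$, $g'=0$, and the state is open or locked for one of three forts $K_j=C\cup Y_j$ of size at least $m'$. Here $C,Y_1,Y_2,Y_3$ are nonempty and pairwise disjoint, and $C$ contains the $S$-entries of each fort.

*Proof.* (1) The clique always has two unoccupied vertices, and one of them is not the target.

For (2) and (3), she keeps the state open or locked for some given fort. By Lemma C.3, we need only consider a state that is open for a fort $K$. If $K$ has an unoccupied vertex other than the target, she runs there.

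Otherwise, the target is the only unoccupied vertex of $K$, and at most one mobile cop is outside $K$. One cap is therefore empty, and she can run through the target to its tip. If she does so, then after the landing either the state is open, or $|K|=m'$ and each vertex of $K$ carries exactly one cop.

(2) She runs to that tip. If $K$ becomes fully occupied, one of its $\ell$ entries $x_s$ carries a marker, because $\ell'<\ell$. The state is then locked.

(3) Let $K=K_j$. If the target lies in $C$, she instead runs to one of the other two sets $Y_{j'}$ that holds no cop. The state is then open for $K_{j'}$.

If the target lies in $Y_j$, she runs to the tip. The target is unoccupied and $g'=0$, so the moving cop is a slider. If $K_j$ becomes fully occupied, at most $\ell-1$ sliders stand in $C$, and the state is locked. ∎

### C.3. Extracting a schedule

Suppose that no good schedule exists. By Lemma C.2, it suffices to give a winning strategy for the robber.

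**The opening.** She stays in the core of a current node, initially the root. When a block is announced, she moves within that core if one of its vertices is neither occupied nor announced. Otherwise she descends to the core of a child whose territory has no occupied or announced vertex. She takes a trunk child if there is one, and a shift child otherwise. A suitable child exists because there are $k'+3$ candidates. She descends at most $k'$ times.

Let $x$ be the generation-0 bag on her route. If she has not reached level $a$, define $x$ by continuing the route through children with cop-free territories. Define $y$ as follows.

- If cop $t$ stands on $x_i$, put $y(t)=i$.
- Otherwise, put $y(t)=s_0$ if she had left the trunk before the block of $t$ was announced.
- In the remaining case, choose any $y(t)\in I_1$.

This is a schedule. A cop can be announced on the level-$b$ part of $x$ only after she has entered that node. By then, earlier blocks occupy all $x_i$ with $i\in I_1\cup\dots\cup I_{b-1}$. Similarly, once she has left the trunk, all of $x$ is occupied.

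Let $P_0\subseteq P$ be the set of $i$ such that $x_i$ carries a fixed cop, and put $\lambda_0=k-|P_0\cap F|$. Since $y$ is not good,
$$m'\le\lambda\le\lambda_0.$$

**Case 1: $m'<\lambda_0$ or $r'<r$.** By descending through cop-free children, we find a shift of generation at most $k'+1$ whose territory is cop-free and lies in her region. We choose it below $x$.

From this shift, follow one handover for each $i\in M$. This gives a bag $x^*$ of generation at most $k+k'$. Its $F$-entries are those of $x$, and its other entries lie in the cop-free territory. Hence
$$K=\{x^*_i:i\notin P_0\cap F\},$$
with any two shift children, is a fort of size $\lambda_0$ for which the state is open. There are three possibilities.

- If $m'<\lambda_0$, take the bag and tip of a shift child and remove the entries indexed by $P_0\cap F$. This leaves a clique of size $\lambda_0+1\ge m'+2$, and Lemma C.4(1) applies.
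- If $\ell'<\ell$, Lemma C.4(2) applies.
- Otherwise, $r'<r$ forces $\ell'=\ell$, $g'=0$ and $g=1$. Three jump children of $x^*$ at the same $i\in M$ give forts with common part $C=K\setminus\{x_i^*\}$. Lemma C.4(3) applies.

**Case 2: $m'=\lambda=\lambda_0$ and $r'\ge r$.** Now (a), (b) and (c) all fail. From $P\subseteq F$ and $\lambda=\lambda_0$ we get $P=P_0$. So $K_1=\{x_i:i\notin P\}$ has size $m'$, contains the $S$-entries of $x$, and carries no fixed cop. We claim that it has two caps for which the state is open or locked.

If the robber is still in the trunk, she stands in $K_1$. Any two cop-free shift children then serve as caps, and the state is open.

If she has left the trunk, all of $x$ is occupied. Thus $y$ is surjective, and the $m'$ mobile cops stand one on each vertex of $K_1$. No fixed cop was announced outside $x$ after she left, since this would give $s_0\in P\setminus F$. The shift she entered is therefore still cop-free. We use it and another cop-free shift as caps. Since (c) fails, some $x_s$ with $s\in S$ carries a marker, and the state is locked.

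Since (b) fails and $S\cap P=\emptyset$, we have $S\cap I_a=\emptyset$. In particular, $a\ge2$. Put
$$C=\{x_i:i\notin P\cup I_a\},\qquad Y_1=\{x_i:i\in I_a\setminus P\}.$$
Choose two siblings of the node of $x$ with cop-free territories, and let $Y_2,Y_3$ be their cores. Then $C\cup Y_2$ and $C\cup Y_3$ are forts of size at least $m'$, and their $S$-entries lie in $C$.

If $Y_1\ne\emptyset$, the failure of (b) gives $r'<2\ell$. Together with $r'\ge r$, this means $\ell'=\ell$ and $g'=0$. Lemma C.4(3) applies.

If $Y_1=\emptyset$, then $K_1=C$. The robber follows Lemma C.3 while the state is locked. Consider the first open state, if there is one. At that moment, at most one cop has entered the two sibling territories. She can therefore reach a cop-free shift child of one of these siblings. Its bag and tip, without the entries indexed by $P\setminus I_a$, form a clique of size $m'+|I_a|+1\ge m'+2$ with no fixed cop. Lemma C.4(1) applies.

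The robber wins in all cases. Together with Lemmas C.1 and C.2, this proves Theorem 5.1. ∎

## D. Proof of the Corollaries in Section 3.3

When $k'=k$, every schedule satisfies $\lambda\ge k-|F'|=m'$. Equality holds exactly when $y$ maps $F'$ injectively into $F$. A good schedule must therefore have this property, satisfy $r'\ge r$, and satisfy (b) or (c).

**Proof of Corollary 3.5.** Under sequential pooling, induction on $t$ shows that every schedule has $y(t)\le t$. So the identity is the only surjective schedule. Condition (c) then gives the first alternative, and condition (b) gives the second. ∎

**Proof of Corollary 3.6.** Suppose $\mathsf A\simeq\mathsf A'$. Then $r=r'$, so $\ell=\ell'$ and $g=g'$. There are injections $F'\to F$ and $F\to F'$ that never increase an element. Comparing the sums of the two sets shows that $F=F'$.

If the canonical forms differ, then $S\ne S'$, and the first alternative of Corollary 3.5 fails in both directions. The second alternative shows that $k\notin F$ and that both tests are flexible. Conversely, for flexible tests with $F=F'$ and $r=r'$, the schedule $y(t)=\min(t,k-1)$ works in both directions.

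It remains to count. A flexible class is given by a set $F\subseteq[k-1]$ and a value $1\le r\le2(k-|F|)-1$, and all these choices occur. Their number is
$$\sum_{F\subseteq[k-1]}\bigl(2k-1-2|F|\bigr)=k\,2^{k-1}.$$

Every other canonical form is a class by itself.

- For $g=0$, coordinate $k$ is a marker or fixed, and $[k-1]$ contains a slider. This gives $2(3^{k-1}-2^{k-1})$ forms.
- For $g=1$, coordinate $k$ is fixed, and $[k-1]$ contains both a slider and a marker. This gives $3^{k-1}-2^k+1$ forms.

The three numbers sum to $3^k+(k-4)2^{k-1}+1$. ∎

**Proof of Corollary 3.7.** Let $\mathsf A,\mathsf A'$ have order $k$, with $S'=[k]$. A constant schedule with value in $I_1$ has $P=\emptyset$ and $\lambda=m'$, and $r'=2k-1\ge r$. Condition (b) holds, because either $S=[k]$ or $2\ell\le r'$. Hence $\mathsf A\preceq\mathsf A'$. Conversely, a test of order $k$ that bounds one with $k$ sliders has $r\ge2k-1$, so it has $k$ sliders itself.

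Now let $S=[k]$. By symmetry, the safe set is invariant under all permutations. By Lemma B.1, it is also closed under $p\mapsto p\circ f$ for every non-surjective $f:[k]\to[k]$.

Given a composite aggregation, first use one of these maps to load into each coordinate $j$ the vertex $u_i$ named in its rule, if there is one. Then process $j=1,\dots,k$ in order. Copy the earlier $w_i$ named in the rule, if there is one, and apply $\mathsf{agg}^{\mathsf L}_j$ or $\mathsf{agg}^{\mathsf G}_j$ if the rule calls for a neighbor or a free vertex.

The resulting bijections combine into a bijection between the tuples aggregated in $G$ and those aggregated in $H$, and every matched pair of tuples is safe. So the composite aggregation does not refine the stable coloring. ∎
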